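# Overfitting and Weight Condensation in Annealed Flow Transport Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed Flow Transport (AFT) estimates a normalizing constant $Z$ by moving $N$ weighted particles through $K$ temperatures and fitting a normalizing flow to these particles at each one. Annealed samplers that do not learn become more accurate as temperatures are added. We show that AFT eventually becomes less accurate, and we determine when. For smooth targets on a torus, flows with $p$ parameters and Markov kernels with smooth positive densities, the error in $\log Z$ is $(p+o(1))K/N$ plus a Gaussian term of order $(NK)^{-1/2}$, at every joint growth rate of $K$ and $N$. The importance weights stay almost uniform and then condense abruptly, at $K_\star=N(\log\log N)^2/(2\bar q\log N)$ temperatures for an explicit constant $\bar q$. Without resampling, the estimate is consistent below $K_\star$ and too large by a factor exponential in $K$ above it. Finally, for $K\le N^{3/4}$, a correction of Akaike type has half the asymptotic variance of an equal train–test split.

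## 1 Introduction

Consider a density $\pi$ that can be evaluated up to an unknown constant $Z$. Annealed Importance Sampling (AIS) (Neal, 2001) and Sequential Monte Carlo (SMC) samplers (Del Moral et al., 2006) estimate $Z$ by carrying $N$ particles along a path of $K$ distributions that ends at $\pi$. When the Markov kernels mix well, their error is of order $(NK)^{-1/2}$. The usual remedy for a poor estimate is therefore to increase $K$.

AFT (Arbel et al., 2021) inserts a normalizing flow (NF) between successive distributions and fits it to the current particles. Its authors prove a central limit theorem (CLT) for fixed $K$, in which the randomness of the fitted NFs has no effect. They also study $K\to\infty$ after letting $N\to\infty$. Neither limit describes the accumulation of $K$ fitting errors in a finite population. We ask how many temperatures $N$ particles can support.

We make the following contributions.

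- We obtain the leading bias and the fluctuations of AFT for every sequence $K=K_N\to\infty$. Each fitted parameter adds $1/N$ to the estimate of $\log Z$ at each step, whatever the target, the NF family and the kernels. The best $K$ is of order $N^{1/3}$.
- We identify a sharp threshold $K_\star=o(N)$ at which a feedback between weights and NFs makes the weights condense. It determines the number of resampling steps. Without resampling, it separates consistency from exponential overestimation.
- We prove CLTs for a bias-corrected estimate and for the estimate computed on held-out particles. With the same total number of particles, the first has half the asymptotic variance of the second.

**Related Work.** Arbel et al. (2021) point out that their basic algorithm is biased, and use separate training, validation and test particles in their experiments. Matthews et al. (2022) discuss its overfitting and avoid it by training over repeated passes. The limit theory of adaptive SMC in Beskos et al. (2016), like that of AFT, keeps $K$ fixed.

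Dense schedules have been analyzed when the dynamics are not fitted to the running particles (Beskos et al., 2014; Syed et al., 2024). Most recently, Patel et al. (2026) proved that AIS with imperfect mixing is consistent and asymptotically normal as $K\to\infty$, even with one particle. Our constant $\sigma^2$ has the same form as their asymptotic variance. The effects governed by $p$ and $\bar q$ are absent from that setting.

The closest results on overfitting concern a single map. Wirnsberger et al. (2020) observed a systematic error, and Rizzi et al. (2021) proved that $Z$ is overestimated on the training sample when the family contains an exact transport. Reusing draws also biases bridge sampling, where the remedy is to split the sample (Wong et al., 2020; Wang et al., 2022). A one-step bias of $p/N$ is an instance of the phenomenon identified by Akaike (1974). Our subject is the repetition of such steps on dependent particles whose weights are shaped by the earlier fits.

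## 2 Annealed Flow Transport

### 2.1 Algorithm

Let $\Pi_t=e^{-V_t}/Z_t$, $t\in[0,1]$, be densities on the torus $\mathbb T^d$. The normalizing constant is $1$ at $t=0$ and $Z$ at $t=1$. Set $\lambda=1/K$, $t_k=k\lambda$ and $\pi_k=\Pi_{t_k}$. A step index $k$ on a time-dependent object stands for $t_k$, and $\mu[f]=\int f\,d\mu$.

Let $P_t$ be $\Pi_t$-invariant Markov kernels. Let $T^\theta$, $\theta\in\Theta\subset\mathbb R^p$, be NFs with $T^0$ the identity. The incremental weights are
$$w_k(\theta,x)=e^{V_k(x)-V_{k+1}(T^\theta x)}\,|\det\nabla T^\theta(x)|.$$

**Algorithm 1** (Arbel et al., 2021). Draw $X_0^i\sim\pi_0$ independently and set $W_0^i=1/N$, $Z_0^N=1$. For $k=0,\dots,K-1$:

1. Choose $\theta_k$ maximizing $\sum_iW_k^i\log w_k(\theta,X_k^i)$. Set $T_k=T^{\theta_k}$ and $\tilde X^i=T_k(X_k^i)$.
2. Set $Z_{k+1}^N=Z_k^N\sum_iW_k^iw_k(\theta_k,X_k^i)$ and $W_{k+1}^i\propto W_k^iw_k(\theta_k,X_k^i)$, with sum one.
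3. If $1/\sum_i(W_{k+1}^i)^2\le AN$, resample the $\tilde X^i$ multinomially and reset the weights to $1/N$.
4. Draw $X_{k+1}^i\sim P_{k+1}(\tilde X^i,\cdot)$ independently.

The threshold $A\in[0,1)$ is fixed, and $A=0$ means no resampling. The effective sample size $\mathrm{ESS}_k=1/\sum_i(W_k^i)^2$ refers to the weights after step 3.

### 2.2 Settings

All results hold under four assumptions stated in Appendix A.1: (A) on the path, (B) on the kernels, (C) on the NFs and (D) on the optimizer. The NFs need not contain exact transports. Limits are taken as $N\to\infty$ with $K=K_N\to\infty$.

Let $v_a=\partial_{\theta_a}T^\theta|_{\theta=0}$. Define the scores of the NF family, their covariance and their standardized version by
$$\phi_{t,a}=\nabla\cdot v_a-\nabla V_t\cdot v_a,\qquad I_t=\Pi_t[\phi_t\phi_t^\top],\qquad\psi_t=I_t^{-1/2}\phi_t.$$
Integration by parts gives $\Pi_t[\psi_t]=0$. The function
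$$g_t=\partial_t\log\Pi_t-\Pi_t[\psi_t\,\partial_t\log\Pi_t]\cdot\psi_t$$
is the centered instantaneous work of Arbel et al. (2021) for the best control in the span of the $v_a$. Two constants govern our results:
$$\sigma^2=\int_0^1\Big(\Pi_t[g_t^2]+2\sum_{j\ge1}\Pi_t[g_tP_t^jg_t]\Big)dt,\qquad\bar q=\int_0^1q_t\,dt,$$
where
$$q_t=p+2\sum_{j\ge1}\|\mathsf C_t(j)\|_F^2,\qquad\mathsf C_t(j)=\Pi_t[\psi_t(P_t^j\psi_t)^\top].$$
For kernels that sample $\Pi_t$ exactly, $\bar q=p$.

## 3 Asymptotic analysis

### 3.1 The normalizing constant

**Theorem 1 (bias and fluctuations).** *Let $A\in(0,1)$. For every sequence $K\to\infty$,*
$$\log\frac{Z_K^N}{Z}=\big(p+o_{\mathbb P}(1)\big)\frac KN+\frac{\zeta_N}{\sqrt{NK}},\qquad\zeta_N\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2).$$

Thus AFT is consistent if and only if $K=o(N)$, and $Z_K^N\to Ze^{pc}$ in probability when $K/N\to c$. Faster mixing does not reduce this bias.

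Suppose $\sigma>0$. If $K/N^{1/3}\to c\in(0,\infty)$, then $N^{2/3}\log(Z_K^N/Z)$ converges to $\mathcal N(pc,\sigma^2/c)$. Its absolute value diverges if $c$ is $0$ or $\infty$. Hence $N^{-2/3}$ is the best rate obtainable by refining the schedule. The proof is in Appendix D.1.

### 3.2 Condensation of the weights

Define
$$n_\star=\frac{N(\log\log N)^2}{2\log N},\qquad K_\star=\frac{n_\star}{\bar q}.$$

**Theorem 2 (resampling times).** *Let $A\in(0,1)$. The number of resampling steps is $\lfloor(1+o_{\mathbb P}(1))K/K_\star\rfloor$, and $K^{-1}\sum_{k<K}N/\mathrm{ESS}_k\to1$ in $L^1$.*

To leading order, the number of resampling steps does not depend on $A$. The ESS is close to $N$ at almost all steps, even when Theorem 1 shows that the estimate diverges.

**Theorem 3 (sharp threshold).** *Let $A=0$.*

*(a) If $\limsup K/K_\star<1$, then $Z_K^N/Z\to1$ and $\min_k\mathrm{ESS}_k/N\to1$ in probability.*

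*(b) There is a constant $M_0$ with the following property. If $\liminf K/K_\star>1$ and $\varepsilon>0$, there is $c>0$ such that, for large $N$ and with probability at least $1-\varepsilon$,*
$$Z_K^N\ge Ze^{cK}\qquad\text{and}\qquad\#\{k:\mathrm{ESS}_k\le M_0\}\ge cK.$$

This failure is caused by learning: with identity flows, all $NW_k^i$ stay between two positive constants for every $K$.

The following heuristic explains the threshold. The fitted NF favors each particle in proportion to its weight. On the time scale $u=k/N$, the relative weight $\omega=NW^i$ therefore behaves like a solution of
$$d\log\omega=p\,\omega\,du+\sqrt q\,dB_u.$$
The noise raises the largest of the $N$ log-weights to $\sqrt{2qu\log N}$. The drift makes a weight explode once it exceeds about $1/u$. Equating $\sqrt{2qu\log N}$ with $\log(1/u)$ gives $Nu\sim n_\star/q$. Appendices B and C contain the proofs.

### 3.3 Bias correction and sample splitting

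Theorem 1 suggests the corrected estimate
$$\hat Z_K^N=Z_K^N\exp\Big(-p\sum_{k<K}\frac1{\mathrm{ESS}_k}\Big).$$
Alternatively, a second population of $N$ test particles can be run through Algorithm 1 with independent randomness, using the NFs fitted on the first. This gives an unbiased estimate $Z_K^{N,\mathrm{test}}$. It is the practical variant of Arbel et al. (2021) without early stopping.

**Theorem 4 (central limit theorems).** *Let $A\in(0,1)$, $\sigma>0$ and $K\le N^{3/4}$. Then both*
$$\frac{\log(\hat Z_K^N/Z)}{\sqrt{\dfrac{\sigma^2}{NK}+\dfrac{2\bar qK}{N^2}}}\qquad\text{and}\qquad\frac{\log(Z_K^{N,\mathrm{test}}/Z)}{\sqrt{\dfrac{\sigma^2}{NK}+\dfrac{\bar qK}{N^2}}}$$
*converge in distribution to $\mathcal N(0,1)$.*

In this range, both estimates are best at $K\asymp\sqrt N$, with error of order $N^{-3/4}$. Held-out particles thus do not remove the penalty for large $K$.

The split uses $2N$ particles. Replacing $N$ by $2N$ in the first variance gives exactly half the second, for every $K$. The price of this gain is the loss of exact unbiasedness. The proof is in Appendix D.2.

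## 4 Conclusion

Fitting flows to the running particles limits the useful number of temperatures in AFT. The bias per step depends only on the number of parameters, while the condensation time also depends on the autocorrelations of the scores.

Our analysis keeps $p$ fixed, and assumes a compact space and exact optimization. It does not cover kernels with an atom, such as Metropolis–Hastings, or Langevin kernels whose step size shrinks with $K$. The threshold $K_\star$ is asymptotic, and we make no claim about its accuracy at moderate $N$.

## References

Akaike, H. (1974). A new look at the statistical model identification. *IEEE Trans. Automat. Control*, 19:716–723.

Arbel, M., Matthews, A. G. D. G., and Doucet, A. (2021). Annealed flow transport Monte Carlo. *ICML*. arXiv:2102.07501.

Beskos, A., Crisan, D., and Jasra, A. (2014). On the stability of sequential Monte Carlo methods in high dimensions. *Ann. Appl. Probab.*, 24:1396–1445.

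Beskos, A., Jasra, A., Kantas, N., and Thiery, A. (2016). On the convergence of adaptive sequential Monte Carlo methods. *Ann. Appl. Probab.*, 26:1111–1146.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85:219–227.

Comets, F. and Neveu, J. (1995). The Sherrington–Kirkpatrick model of spin glasses and stochastic calculus: the high temperature case. *Comm. Math. Phys.*, 166:549–564.

Del Moral, P., Doucet, A., and Jasra, A. (2006). Sequential Monte Carlo samplers. *J. R. Stat. Soc. B*, 68:411–436.

Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*, 37:155–194.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 24:2613–2626.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

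Kushner, H. J. (1984). *Approximation and Weak Convergence Methods for Random Processes*. MIT Press.

Le Gland, F. and Oudjane, N. (2004). Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. *Ann. Appl. Probab.*, 14:144–187.

Matthews, A. G. D. G., Arbel, M., Rezende, D. J., and Doucet, A. (2022). Continual repeated annealed flow transport Monte Carlo. *ICML*. arXiv:2201.13117.

Neal, R. M. (2001). Annealed importance sampling. *Stat. Comput.*, 11:125–139.

Patel, A. R., Campbell, T., and Bouchard-Côté, A. (2026). Densely annealed importance sampling: asymptotic normality, adaptive schedules and parallel-in-time implementation. arXiv:2612.40430.

Rizzi, A., Carloni, P., and Parrinello, M. (2021). Targeted free energy perturbation revisited: accurate free energies from mapped reference potentials. arXiv:2106.09295.

Syed, S., Bouchard-Côté, A., Chern, K., and Doucet, A. (2024). Optimised annealed sequential Monte Carlo samplers. arXiv:2408.12057.

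Wang, L., Jones, D. E., and Meng, X.-L. (2022). Warp bridge sampling: the next generation. *J. Amer. Statist. Assoc.* arXiv:1609.07690.

Wirnsberger, P. et al. (2020). Targeted free energy estimation via learned mappings. *J. Chem. Phys.*, 153:144112.

Wong, J. S. T., Forster, J. J., and Smith, P. W. F. (2020). Properties of the bridge sampler with a focus on splitting the MCMC sample. *Stat. Comput.*, 30:799–816.

## Appendix A. General setting and one-step estimates

### A.1 Assumptions

**(A)** $V_t(x)$ is smooth on $[0,1]\times\mathbb T^d$.

**(B)** $P_t$ is $\Pi_t$-invariant and has a strictly positive density $P_t(x,y)$, smooth in $(t,x,y)$.

**(C)** $\Theta\subset\mathbb R^p$, $p\ge1$, is compact and convex with $0$ in its interior. The map $(\theta,x)\mapsto T^\theta x$ is smooth, each $T^\theta$ is a diffeomorphism, and $T^0$ is the identity. For every $t$, $I_t$ is invertible and $T^\theta_\#\Pi_t\ne\Pi_t$ for $\theta\ne0$.

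**(D)** $\theta_k$ is a measurable global maximizer in step 1.

Assumption (B) holds for exact sampling, for the systematic-scan Gibbs sampler, and for the Langevin diffusion run for a fixed time. The last condition in (C) follows from the invertibility of $I_t$ when $\Theta$ is small enough.

### A.2 Notation

Constants $c,C>0$ and $\rho\in(0,1)$ depend only on the model and on $A$, and may change between occurrences. Subscripts indicate further dependence. We write $\mathbb E_k$ for expectation given the history $\mathcal F_k$ up to step $k$.

The norm $\|\cdot\|$ on signed measures is that of the Hilbert space $H^{-d}(\mathbb T^d)$. It is bounded by a multiple of total variation, and $|\eta[f]|\le C\|\eta\|\|f\|_{C^d}$. For functions of $x$, $O(\cdot)$ refers to the $C^d$ norm. Set
$$\mu_k=\sum_iW_k^i\delta_{X_k^i},\qquad\eta_k=\mu_k-\pi_k,\qquad u_k=\eta_k[\psi_k],$$
$$e_k=\|\eta_k\|,\qquad r_k=e_k+\lambda,\qquad s_k=1/\mathrm{ESS}_k.$$

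Let $G_k=w_k(\theta_k,\cdot)Z_{t_k}/Z_{t_{k+1}}$, so that $c\le G_k\le C$. Let $\Phi_k(\mu)$ be the probability measure with density $y\mapsto\mu[G_kP_{k+1}(T_k\cdot,y)]/\mu[G_k]$. A change of variables gives the identities, central to Arbel et al. (2021),
$$\pi_k[G_k]=1,\qquad\Phi_k(\pi_k)=\pi_{k+1},\tag{1}$$
for every value of $\theta_k$. Moreover $Z_K^N/Z=\prod_{k<K}\mu_k[G_k]$.

Write $\mu_{k+1}=\Phi_k(\mu_k)+\xi_{k+1}$. Given $\mathcal F_k$, the weights $W_{k+1}^i$ are known and the $X_{k+1}^i$ are independent, whether or not resampling occurs. So $\xi_{k+1}$ is a sum of independent centered terms of norm at most $CW_{k+1}^i$. Burkholder's inequality gives
$$\mathbb E_k\|\xi_{k+1}\|^m\le C_ms_{k+1}^{m/2}\le C_ms_k^{m/2}.\tag{2}$$

### A.3 Stability and local expansions

The first lemma is a pathwise form of the stability argument of Del Moral and Guionnet (2001) and Le Gland and Oudjane (2004).

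**Lemma 1.** *For $n\le k$, $\;e_k\le C\rho^{k-n}e_n+C\sum_{j=n+1}^k\rho^{k-j}\|\xi_j\|$.*

*Proof.* Fix the realized parameters $\theta_j$. The numerator and denominator defining $\Phi_j(\mu)$ lie in $[c,C]$ and are Lipschitz in $\mu$. Hence Hilbert's distance $\operatorname{osc}\log(\Phi_j(\mu)/\Phi_j(\mu'))$ is at most $C\|\mu-\mu'\|$.

An integral operator with kernel in $[c,C]$ contracts this distance by a factor $\rho<1$ depending only on $C/c$ (Birkhoff, 1957). The distance also controls total variation. So $\Phi_{j,k}=\Phi_{k-1}\circ\dots\circ\Phi_j$ is $C\rho^{k-j}$-Lipschitz. By (1),
$$\eta_k=\Phi_{n,k}(\mu_n)-\Phi_{n,k}(\pi_n)+\sum_{j=n+1}^k\big[\Phi_{j,k}(\mu_j)-\Phi_{j,k}(\mu_j-\xi_j)\big],$$
and the claim follows. ∎

Suppose $\tau\ge n$ is a stopping time and $s_j\le\bar s$ for $n\le j<\tau$. Since $\{j\le\tau\}\in\mathcal F_{j-1}$, Lemma 1 and (2) yield
$$\big(\mathbb E_n[e_k^m1_{k\le\tau}]\big)^{1/m}\le C\rho^{k-n}e_n+C_m\sqrt{\bar s}.\tag{3}$$
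In particular, if $A>0$ then $\|e_k\|_{L^m}\le C_mN^{-1/2}$ for all $k$.

**Lemma 2.** *We have $|\theta_k|\le Cr_k$, and both $\log G_k$ and $G_k-1$ equal $u_k\cdot\psi_k+\lambda g_k+O(r_k^2)$. Moreover,*
$$\log\mu_k[G_k]=|u_k|^2+\lambda\eta_k[g_k]+O(e_kr_k^2),\tag{4}$$
$$\log\mu_k[G_k]\ge c|u_k|^2-C\lambda,\tag{5}$$
$$\eta_{k+1}=\eta_kP_{k+1}+\xi_{k+1}+O(e_kr_k),\tag{6}$$
*where the last remainder is measured in total variation.*

*Proof.* Put $t=t_k$ and
$$H(h,\theta)=\log(\Pi_{t+h}\circ T^\theta)+\log|\det\nabla T^\theta|-\log\Pi_t.$$
At $(0,0)$ we have $H=0$, $\nabla_\theta H=\phi_t$ and $\partial_hH=\partial_t\log\Pi_t$. Differentiating $\Pi_t[e^H]=1$ twice at this point gives
$$\Pi_t[\nabla_\theta^2H]=-I_t,\qquad\Pi_t[\partial_h\nabla_\theta H]=-\Pi_t[\phi_t\,\partial_t\log\Pi_t].$$
By (C) and compactness, $\Pi_t[H(0,\theta)]=-\mathrm{KL}(T^\theta_\#\Pi_t\|\Pi_t)\le-c|\theta|^2$. Therefore
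$$0\le\mu_k[H(\lambda,\theta_k)-H(\lambda,0)]\le-c|\theta_k|^2+Cr_k|\theta_k|,$$
which bounds $\theta_k$.

For small $r_k$ the maximizer is interior, and its first-order condition gives
$$\theta_k=I_t^{-1}\big(\eta_k[\phi_t]-\lambda\Pi_t[\phi_t\,\partial_t\log\Pi_t]\big)+O(r_k^2).$$
Substituting this in the Taylor expansion of $H$ gives the expansions of $\log G_k$ and $G_k-1$. When $r_k$ is not small they are trivial. Equation (4) follows from $\mu_k[G_k]-1=\eta_k[G_k-1]$.

By Jensen's inequality and optimality, $\log\mu_k[G_k]\ge\mu_k[H(\lambda,\theta)]$ for all $\theta\in\Theta$. Taking $\theta=c_1I_t^{-1/2}u_k$ with $c_1$ small proves (5).

Finally, by (1), $\Phi_k(\mu_k)-\pi_{k+1}$ has density
$$\frac{\eta_k[G_kP_{k+1}(T_k\cdot,y)]-\eta_k[G_k]\,\pi_{k+1}(y)}{\mu_k[G_k]}=\eta_k[P_{k+1}(\cdot,y)]+O(e_kr_k),$$
which is (6). ∎

We will also use
$$f_{t,j}=P_t^j\psi_t,\qquad\hat g_t=\sum_{j\ge0}P_t^jg_t,\qquad b_t=\sum_{j\ge0}\big(P_t|f_{t,j}|^2-|f_{t,j+1}|^2\big).$$
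By (B), the powers $(P_t-\Pi_t)^j$, $j\ge1$, decay geometrically as operators from bounded functions to $C^d$. With the product rule, this shows that $f_{t,j}$ and $\partial_tf_{t,j}$ are $O(\rho^j)$, and likewise for $P_t^jg_t$.

Thus $\hat g_t-P_t\hat g_t=g_t$, and $\Pi_t[b_t]=p$ by telescoping. Each term of $b_t$ is a sum of variances, and $P_t(x,\cdot)\ge c\Pi_t$, so $c\le b_t\le C$. Equation (6) gives
$$\mathbb E_k\eta_{k+1}[f_{k+1,j}]=\eta_k[f_{k,j+1}]+O(\rho^je_kr_k).\tag{7}$$

## Appendix B. Dynamics of the weights

Throughout this appendix the algorithm runs **without resampling**.

### B.1 Drift and covariance

Following the perturbed test function method (Kushner, 1984), we correct the log-weights:
$$Y_k^i=\log W_k^i+\chi_k(X_k^i),\qquad\chi_k=\sum_{j\ge0}\eta_k[f_{k,j}]\cdot f_{k,j}+\lambda\hat g_k=O(r_k).$$

**Lemma 3.** *We have $|Y_{k+1}^i-Y_k^i|\le C(r_k+r_{k+1})$ and*
$$\mathbb E_k[Y_{k+1}^i-Y_k^i]=W_{k+1}^ib_{k+1}(T_kX_k^i)+O(r_k^2).$$
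*The first term on the right lies between $cW_k^i$ and $CW_k^i$.*

*Proof.* By Lemma 2,
$$\log(W_{k+1}^i/W_k^i)=(u_k\cdot\psi_k+\lambda g_k)(X_k^i)+O(r_k^2).\tag{8}$$
By conditional independence, the covariance of $\eta_{k+1}[f]$ and $f(X_{k+1}^i)$ is $W_{k+1}^i$ times the variance of the latter. Together with (7), this gives
$$\mathbb E_k\chi_{k+1}(X_{k+1}^i)=(\chi_k-u_k\cdot\psi_k-\lambda g_k)(X_k^i)+W_{k+1}^ib_{k+1}(T_kX_k^i)+O(r_k^2).$$
Adding (8) proves the lemma. ∎

**Lemma 4.** *Let $K\ge N^{3/4}$ and $n+\ell\le K$. Set $\epsilon_n=\sqrt{s_n}+e_n$ and $\Delta^i=Y_{n+\ell}^i-Y_n^i$. Then*
$$\mathbb E_n\max_i|\Delta^i|^m\le C_{\ell,m}\epsilon_n^m,\qquad cW_n^i-C_\ell\epsilon_n^2\le\mathbb E_n\Delta^i\le C_\ell(W_n^i+\epsilon_n^2),$$
$$\big|\mathbb E_n[\Delta^i\Delta^j]-\ell q_ns_n1_{i=j}\big|\le C\sqrt\ell\,\epsilon_n^2+C_\ell\epsilon_n\big(\epsilon_n^{5/4}+W_n^i+W_n^j\big).$$

*Proof.* Condition on $\mathcal F_n$ and count steps from $n$. Symbols without a step index refer to the start of the block. We have $\lambda\le\epsilon^{3/2}$ and $s_k\le C_\ell s$, so (3) gives $\|r_k\|_{L^m}\le C_{\ell,m}\epsilon$. The first two claims follow from Lemma 3.

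*Coupling.* Let $\bar X^i$ be independent $P$-chains started at $X_0^i$. At each step, couple the transitions of $X^i$ and $\bar X^i$ maximally, independently over $i$. While the two chains agree, their transitions differ by at most $C(r_k+\ell\lambda)$ in total variation. So each pair separates during the block with probability at most $C_\ell\epsilon$.

Let $\bar\eta_k=\sum_iW^i\delta_{\bar X_k^i}-\pi$ and $\bar\xi_{k+1}=\bar\eta_{k+1}-\bar\eta_kP$. Then $\xi_k-\bar\xi_k$ is the centered sum of the conditionally independent terms $W_k^i\delta_{X_k^i}-W^i\delta_{\bar X_k^i}$. Each term has mean squared norm at most $C_\ell(W^i)^2\epsilon$. By (6), $\eta_k-\bar\eta_k$ is therefore $O_\ell(\epsilon^{3/2})$ in $L^2$.

Fix $i,j$. Let $\bar u_k$ be $\bar\eta_k[\psi]$ with chains $i$ and $j$ replaced by independent copies. The replacement changes it by $O(W^i+W^j)$. Set $S^i=\sum_{k<\ell}\bar u_k\cdot\psi(\bar X_k^i)$, and define $S^j$ likewise.

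By Cauchy–Schwarz, replacing $X_k^i$ by $\bar X_k^i$ in (8) costs $O_\ell(\epsilon^{5/4})$ in $L^2$. Also $\mathbb E\|\bar\eta_\ell\|^2\le C\epsilon^2$ with $C$ independent of $\ell$, which controls $\chi_\ell$. Hence
$$\|\Delta^i-S^i\|_{L^2}\le C\epsilon+C_\ell(\epsilon^{5/4}+W^i+W^j),\tag{9}$$
and the same holds for $j$.

*Covariance.* For $k\le k'$, geometric ergodicity gives
$$\mathbb E[\psi(\bar X_k^i)\psi(\bar X_{k'}^j)^\top]=1_{i=j}\mathsf C(k'-k)+O(\rho^{k'}),$$
$$\mathbb E[\bar u_k\bar u_{k'}^\top]=s\,\mathsf C(k'-k)+O(\epsilon^2\rho^{k'}),$$
where we used $\mathbb E\bar u_k=O(e\rho^k)$. Since $\bar u$ is independent of $(\bar X^i,\bar X^j)$, summing over $k,k'$ yields $\mathbb E[S^iS^j]=\ell qs1_{i=j}+O(\epsilon^2)$. The same computation bounds the $L^2$ norms of $S^i$ and $S^j$ by $C\sqrt\ell\,\epsilon$. Combining these facts with (9) proves the last claim. ∎

We apply these estimates to soft maxima. Given $a\ge1$, an index set $J$ and offsets $y_i$ known at the starting time, define
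$$\Psi_k=\frac1a\log\sum_{i\in J}e^{a(Y_k^i-y_i)},\qquad\nu_k^i=e^{a(Y_k^i-y_i-\Psi_k)},\qquad\overline W_k=\sum_{i\in J}\nu_k^iW_k^i.$$
If the $Y^i$ change by $\Delta^i$, with $D=\max_i|\Delta^i|$, then $|\Delta\Psi|\le D$. Taylor's formula for the cumulant generating function shows that $\Delta\Psi-\sum_i\nu^i\Delta^i$ lies in $[0,aD^2/2]$ and equals $\frac a2\mathrm{Var}_\nu(\Delta)+O(a^2D^3)$.

For a block as in Lemma 4, the quantity $\mathcal R_n=\mathbb E_n[\Delta\Psi-\sum_i\nu_n^i\Delta^i]$ is thus nonnegative and satisfies
$$\mathcal R_n=\tfrac12a\ell q_ns_n(1-|\nu_n|^2)+O(a\sqrt\ell\,\epsilon_n^2)+O_\ell\big(a^2\epsilon_n^{9/4}+a\epsilon_n\overline W_n\big),\tag{10}$$
where $|\nu|^2=\sum_i(\nu^i)^2$.

### B.2 The condensation time

Set $\Lambda=\log\log N$, $\omega_1=\Lambda^{-3/2}\log N$ and $\omega_2=\Lambda^{-7/4}\log N$. We start at a step $n_0$ from a given state. All probability estimates below are uniform over the admissible starting steps and states.

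For fixed $M\ge3$, let $\tau_M$ be the first $n\ge n_0$ such that $Ns_n>M$ or $n=\min(n_0+\lceil Mn_\star\rceil,K)$. Let $\tau_M^\star$ be the minimum of $\tau_M$ and the first $n\ge n_0$ with $N\max_iW_n^i>\omega_1$. If $e_{n_0}\le N^{-1/4}$, then (3) gives
$$\mathbb E\sum_{k=n_0}^{\tau_M}r_k^2\le C_M\big(N^{-1/2}+n_\star/N+\lambda\big)\to0.\tag{11}$$
Write $m_a(n)=N^{-1}\sum_i(NW_n^i)^a$, so that $m_2(n)=Ns_n$.

**Lemma 5.** *Start from uniform weights with $e_{n_0}\le N^{-1/4}$. Then $\max_{n\le\tau_3^\star}m_2(n)\to1$ in probability. If $K\le N^{3/4}$, then $\max_{n\le K}m_8(n)\to1$ in probability.*

*Proof.* Fix $a\ge2$ and take the soft maximum over all particles with $y_i=0$. Then
$$a(\Psi_n-\Psi_{n_0})=\log m_a(n)+O_a(r_n+r_{n_0}),\qquad\overline W_k\le C_a\frac{m_{a+1}(k)}{Nm_a(k)}.$$
By Lemma 3, $\mathbb E_k[\Psi_{k+1}-\Psi_k]\le C\overline W_k+C_a\mathbb E_k[r_k^2+r_{k+1}^2]$. By (11) and Doob's inequality, the martingale part of $\Psi$ is uniformly $o_{\mathbb P}(1)$ up to $\tau_3$. Hence, uniformly for $n\le\tau_3$,
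$$0\le\log m_a(n)\le\frac{C_a}N\sum_{k=n_0}^{n-1}\frac{m_{a+1}(k)}{m_a(k)}+o_{\mathbb P}(1).\tag{12}$$

Before $\tau_3^\star$ we have $m_4/m_3\le\omega_1$, so (12) gives $m_3\le e^{C\sqrt\Lambda}$ with probability tending to one. Then (12) with $a=2$ gives
$$\log m_2\le C\Lambda^2e^{C\sqrt\Lambda-\Lambda}+o_{\mathbb P}(1)=o_{\mathbb P}(1).$$

Now let $K\le N^{3/4}$, and stop at $K$ or when $m_8$ first exceeds $2$. This happens no later than $\tau_3$. Before then, $m_9/m_8\le\max_iNW^i\le(2N)^{1/8}$. So (12) gives $\log m_8\le CN^{-1/8}+o_{\mathbb P}(1)$ up to and including the stopping time, which proves the second claim. ∎

The next proposition shows that the largest log-weight grows like the maximum of $N$ independent Brownian motions. Its proof computes the high-temperature free energy of the random energy model (Derrida, 1981) by a martingale decomposition, in the spirit of Comets and Neveu (1995).

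**Proposition 1.** *Let $K\ge N^{3/4}$, $e_{n_0}\le N^{-1/4}$ and $|J|\ge N/M$. Set $x_n=(N/n_\star)\sum_{k=n_0}^{n-1}q_ks_k$. Then*
$$\max_{n_0\le n\le\tau_M^\star}\Big|\frac1\Lambda\max_{i\in J}\log\frac{W_n^i}{W_{n_0}^i}-\sqrt{x_n}\Big|\xrightarrow{P}0.$$

*Proof.* Note that $x_n\le C_M$. Fix $\beta>0$ and take the soft maximum with $a=2\log N/(\beta\Lambda)$ and $y_i=Y_{n_0}^i$. Put
$$F_\beta(n)=\Psi_n/\Lambda,\qquad\hat Y_n=\max_{i\in J}(Y_n^i-Y_{n_0}^i)/\Lambda.$$
Then $F_\beta(n_0)=\beta/2+o(1)$.

*Free energy.* Take the Doob decomposition of $\Psi$ along blocks of length $\ell$ that start at grid times $k\in n_0+\ell\mathbb N$ with $k<\tau_M^\star$ and $k+\ell\le K$. Constants may now depend on $M$ and $\beta$. By (3), $\mathbb E\sum_k\epsilon_k^2\le Cn_\star/(\ell N)$ for large $N$, where the sum is over blocks. Apart from the first term of (10), there are four contributions.

- The martingale part has variance $O_\ell(n_\star/N)=o(1)$.
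- The terms $\sum_i\nu_k^i\mathbb E_k\Delta^i$ have total expected size $O_\ell(n_\star\omega_1/N)=O_\ell(\sqrt\Lambda)$.
- The last term of (10) totals $O_\ell(N^{-c})$ in mean, by (3) and $\overline W_k\le\omega_1/N$.
- The middle term of (10) totals at most $Can_\star/(N\sqrt\ell)\le C\Lambda/\sqrt\ell$ in mean.

By (11), the variations of $Y^i$ and of $\log(q_ks_k)$ within a block are uniformly $o_{\mathbb P}(1)$ up to $\tau_M^\star$. Letting $\ell\to\infty$ slowly enough, we obtain, uniformly over grid times $n\le\tau_M^\star$,
$$F_\beta(n)=\frac\beta2+\frac{x_n-D_\beta(n)}{2\beta}+o_{\mathbb P}(1),\qquad D_\beta(n)=\frac N{n_\star}\sum_{\text{blocks }k<n}\ell q_ks_k|\nu_k|^2.\tag{13}$$

*Upper bound.* We have $\hat Y_n\le F_\beta(n)$ and $D_\beta\ge0$. Minimizing (13) over increasingly fine finite sets of $\beta$ gives $\hat Y_n\le\sqrt{x_n}+o_{\mathbb P}(1)$.

*Lower bound.* Fix $\gamma>0$ and consider the initial interval of times on which $\sqrt{x_n}\le\beta-\gamma$. There, the upper bound and (13) give
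$$\hat Y_n-F_\beta(n)\le-\frac{\gamma^2-D_\beta(n)}{2\beta}+o_{\mathbb P}(1).$$
Now $|\nu_n|^2\le\max_i\nu_n^i=N^{2(\hat Y_n-F_\beta(n))/\beta}$. So, with probability tending to one, $|\nu_n|^2\le N^{-c}$ for as long as $D_\beta(n)\le\gamma^2/2$, with $c$ depending on $\gamma$. By induction over blocks, $D_\beta=O(N^{-c})$ on the whole interval.

For $\beta'>\beta$, the definition of the soft maximum gives
$$F_\beta/\beta-F_{\beta'}/\beta'\le(1/\beta-1/\beta')\hat Y.$$
On the same interval, (13) then yields $\hat Y_n\ge x_n/\beta'-o_{\mathbb P}(1)$. Choose $\beta\in\gamma\mathbb N$ in $[\sqrt{x_n}+\gamma,\sqrt{x_n}+2\gamma)$ and $\beta'=\beta+\gamma$. Only finitely many values are needed, so $\hat Y_n\ge\sqrt{x_n}-3\gamma-o_{\mathbb P}(1)$ uniformly.

Finally let $\gamma\to0$. By (11), the corrections $\chi$ and the times between grid points are negligible. ∎

**Lemma 6.** *Start from any state with $NW_{n_0}^i\ge\omega_1$ for some $i$. Let $n_1=\lceil N/\omega_2\rceil=o(n_\star)$ and assume $n_0+n_1\le K$. With probability tending to one, $Ns_n\ge\omega_2$ for some $n\in[n_0,n_0+n_1]$.*

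*Proof.* Let $\tau$ be the first such $n$, capped at $n_0+n_1$. By (3), $\mathbb E\sum_{k=n_0}^\tau r_k^2\le C$. Lemma 3 and Doob's inequality then give a random variable $\Xi=O_{\mathbb P}(1)$ such that, for $n\le\tau$,
$$W_n^i\ge W_{n_0}^ie^{S_n-\Xi},\qquad S_n=c\sum_{k=n_0}^{n-1}W_k^i.$$
Since $W_n^i\le1$,
$$e^{-S_n}-e^{-S_{n+1}}\ge c'W_n^ie^{-S_n}\ge c'W_{n_0}^ie^{-\Xi}.$$
The left side sums to at most one. So $\tau-n_0=O_{\mathbb P}(N/\omega_1)=o_{\mathbb P}(n_1)$. ∎

**Proposition 2.** *Let $e_{n_0}\le N^{-1/4}$, $\gamma\in(0,1)$ and $x(n)=n_\star^{-1}\sum_{k=n_0}^{n-1}q_k$. Each statement below holds with probability tending to one.*

*(i) If the starting weights are uniform, then $Ns_n\le1+\gamma$ for all $n\le K$ with $x(n)\le1-\gamma$.*

*(ii) If they are uniform and $x(K)\ge1+\gamma$, then $Ns_n\ge\omega_2$ for some $n$ with $x(n)\le1+\gamma$.*

*(iii) If $Ns_{n_0}\le1/A$ for a fixed $A\in(0,1)$, and $n_0+3n_\star\le K$, then $Ns_n>1/A$ for some $n\le n_0+3n_\star$.*

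*Proof.* If $K\le N^{3/4}$, then (i) follows from Lemma 5 and the other statements are vacuous. So let $K\ge N^{3/4}$.

For (i) and (ii), put $\tau=\tau_3^\star$. Lemma 5 gives $Ns_n=1+o_{\mathbb P}(1)$, and hence $x_n=x(n)+o_{\mathbb P}(1)$, uniformly up to $\tau$. By Proposition 1,
$$\log\big(N\max_iW_\tau^i\big)=\Lambda\big(\sqrt{x(\tau)}+o_{\mathbb P}(1)\big).$$
Since $N\max_iW_\tau^i\le C\omega_1$ and $\log\omega_1\sim\Lambda$, we get $x(\tau)\le1+o_{\mathbb P}(1)$. As $q_k\ge1$, the cap of $3n_\star$ steps is not reached. So either $\tau=K$, or some $NW_\tau^i$ exceeds $\omega_1$ and $x(\tau)=1+o_{\mathbb P}(1)$. This proves (i), and Lemma 6 applied at $\tau$ proves (ii).

For (iii), take $M=4/A$ and $J=\{i:NW_{n_0}^i\ge1/2\}$. This set carries weight at least $1/2$, so $|J|\ge1/(4s_{n_0})\ge N/M$ by Cauchy–Schwarz. Also $x_n\ge(n-n_0)/n_\star$. If $\tau_M^\star\ge n_0+2n_\star$, Proposition 1 would give a relative weight at least $(\log N)^{\sqrt2-o_{\mathbb P}(1)}$ at $\tau_M^\star$, which exceeds $C\omega_1$. So $\tau_M^\star<n_0+2n_\star$ with probability tending to one. At that time either $Ns_n>M$ or Lemma 6 applies. ∎

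### B.3 Persistence of condensation

**Lemma 7.** *Let $K\ge N^{3/4}$ with $N$ large. There are constants $\ell$, $s^\star$, $c_1$, $C_1>0$ and an adapted process $0\le\mathcal V_n\le C_1/s_n$ such that*
$$\mathbb E_n\mathcal V_{n+\ell}\le\mathcal V_n-c_1+C_11_{s_n>s^\star}.$$

*Proof.* We choose $\ell$, then $a\ge2$ and $B$, then $s^\star$. Take the soft maximum over all particles with $y_i=0$, and set
$$\kappa=\frac a{a-1},\qquad\mathcal V_n=\exp(-\kappa\Psi_n)(1+Be_n^2),\qquad h_n=\Big(\sum_i(W_n^i)^a\Big)^{1/(a-1)}.$$
Since $\chi$ is bounded, $\exp(\kappa\Psi_n)\asymp h_n$. Jensen's inequality under the weights $W_n^i$ gives
$$s_n\le h_n\le\frac{\sum_i(W_n^i)^{a+1}}{\sum_i(W_n^i)^a}\le C_a\overline W_n.\tag{14}$$
This proves the bound on $\mathcal V_n$. Since $s_{n+\ell}\ge c_\ell s_n$, it also settles the case $s_n>s^\star$. Assume from now on that $s_n\le s^\star$.

By Lemma 1, $\sum_{k=n}^{n+\ell}r_k\le C+C\sum_{k=n+1}^{n+\ell}\|\xi_k\|$ once $\ell\lambda\le1$. The last sum is bounded by $C_\ell$ and has conditional mean at most $C_\ell\sqrt{s_n}$. So, for $s^\star$ small, any fixed moment of $\Xi=\exp(C\sum_{k=n}^{n+\ell}r_k)$ is bounded independently of $\ell$.

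In the block, $s_k\le\Xi s_n$ and $\exp(-\kappa\Delta\Psi)\le\Xi$. Hence Lemma 1, (2) and Cauchy–Schwarz give, for $\ell$ large,
$$\mathbb E_n[\exp(-\kappa\Delta\Psi)\,e_{n+\ell}^2]\le C\rho^{2\ell}e_n^2+Cs_n\le\tfrac12e_n^2+Cs_n.$$
Since $|\Delta\Psi|\le\max_i|\Delta^i|\le C_\ell$, Lemma 4 also gives
$$\mathbb E_n[\exp(-\kappa\Delta\Psi)-1]\le-c\overline W_n-\mathcal R_n+C_\ell(s_n+e_n^2).$$

Set $\mathcal D=\exp(\kappa\Psi_n)(\mathbb E_n\mathcal V_{n+\ell}-\mathcal V_n)$ and $B=C'(C_\ell+a\sqrt\ell)$, with $C'$ large and independent of $\ell$ and $a$. Using first $\mathcal R_n\ge0$ and then (10), we obtain
$$\mathcal D\le\mathcal D_0:=-c\overline W_n-\tfrac14Be_n^2+C''Bs_n,$$
$$\mathcal D\le\mathcal D_0-\tfrac12a\ell s_n(1-|\nu_n|^2)+C_{\ell,a}\big(\epsilon_n^{9/4}+\epsilon_n\overline W_n\big),$$
where $C''$ is independent of $\ell$ and $a$. Choose $\ell$, and then $a$, so large that $C''B\le a\ell/8$. For $s^\star$ small, $\mathcal D\le-c\overline W_n/2$ in each of three cases.

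- If $e_n^2\ge4C''s_n$, the first bound suffices.
- If $|\nu_n|^2>1/2$, some $\nu_n^i$ exceeds $1/2$. Then $\overline W_n\ge c_ah_n^{1/\kappa}\ge c_as_n^{1-1/a}$, and the first bound again suffices.
- Otherwise $\epsilon_n^2\le Cs_n$. The second bound is then at most $-c\overline W_n-a\ell s_n/8+C_{\ell,a}(s_n^{9/8}+\sqrt{s_n}\,\overline W_n)$.

Dividing by $\exp(\kappa\Psi_n)$ and using (14) completes the proof. ∎

## Appendix C. Proof of the condensation results

### C.1 Proof of Theorem 2

It suffices to argue along subsequences. If $K/n_\star\to0$, Proposition 2(i) shows that, with probability tending to one, no resampling occurs, and that $\max_kNs_k\to1$ in probability. So assume $K\ge cn_\star$, and fix $\gamma<\min(1/2,1/A-1)$.

The resampling times divide the run into cycles. Each cycle starts from uniform weights and follows the dynamics of Appendix B until $Ns_n\ge1/A$ or $n=K$. Call a cycle *regular* if conclusion (i) of Proposition 2 holds for it and it ends at a time with $x(n)\le1+\gamma$. There are at most $CK/n_\star$ regular cycles. A cycle that starts with $e_{n_0}\le N^{-1/4}$ is irregular with conditional probability at most some $\varepsilon_N\to0$.

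Next we bound the length of an arbitrary cycle. From any state, (3) shows that $e_n\le N^{-1/4}$ after $\lceil\log^2N\rceil$ steps, with probability tending to one. By Proposition 2(iii), the current cycle therefore ends within $4n_\star$ steps with probability at least $1/2$. Iterating, each cycle length has conditional second moment at most $Cn_\star^2$.

By (3) with $m=8$, the expected number of steps with $e_k>N^{-1/4}$ is $O(K/N^2)$. Cycles starting at such steps have expected total length $O(Kn_\star/N^2)$.

Each remaining cycle is regular with conditional probability at least $1/2$, so their expected number is $O(K/n_\star)$. The irregular ones among them have expected number $O(\varepsilon_NK/n_\star)$. By Cauchy–Schwarz, their expected total length is $O(\sqrt{\varepsilon_N}K)$.

Thus irregular cycles number $o_{\mathbb P}(K/n_\star)$ and occupy $o_{\mathbb P}(K)$ steps. If $K/n_\star$ is bounded, there are none with probability tending to one.

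Each regular cycle ending in a resampling contributes between $1-\gamma$ and $1+\gamma$ to
$$n_\star^{-1}\sum_{k<K}q_k=(1+o(1))K/K_\star,$$
and a regular final cycle contributes at most $1+\gamma$. Letting $\gamma\to0$ gives the number of resampling steps.

A regular cycle has at most $2\gamma n_\star+1$ steps with $Ns_k>1+\gamma$. Since $1\le Ns_k\le1/A$ always, we get $0\le K^{-1}\sum_{k<K}(Ns_k-1)\le C\gamma+o_{\mathbb P}(1)$. Boundedness gives convergence in $L^1$. ∎

### C.2 Proof of Theorem 3

(a) Proposition 2(i) gives $\max_kNs_k\to1$ in probability, and $\tau_3=K$ with probability tending to one. By (4), $|\log(Z_K^N/Z)|\le C\sum_kr_k^2$, which is $o_{\mathbb P}(1)$ by (11).

(b) By Proposition 2(ii), with probability tending to one, $Ns_n$ first reaches $\omega_2$ while at least $cK$ steps remain. At that time $\mathcal V_n\le C_1N/\omega_2=o(K)$.

From there, run blocks of length $\ell$ until $\lceil\gamma K\rceil$ of them have started with $s_n>s^\star$, or until no full block remains. By Lemma 7 and optional stopping, the expected number of blocks run is at most $C\gamma K+o(K)$. Markov's inequality gives
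$$\mathbb P\big(\#\{k:s_k>s^\star\}<\gamma K\big)\le C\gamma+o(1).$$
This proves the claim about the ESS, with $M_0=1/s^\star$.

By conditional independence and (B), $\mathbb E_k|u_{k+1}|^2\ge cs_{k+1}\ge c's_k$. The $u_k$ are bounded, so $\sum_k(|u_{k+1}|^2-\mathbb E_k|u_{k+1}|^2)=O_{\mathbb P}(\sqrt K)$. Summing (5) gives
$$\log(Z_K^N/Z)\ge c\sum_ks_k-O_{\mathbb P}(\sqrt K).$$
Taking $\gamma$ small completes the proof. ∎

## Appendix D. Proof of the central limit theorems

Here $A\in(0,1)$, so $Ns_k\le1/A$ and $\|e_k\|_{L^m}\le C_mN^{-1/2}$.

We use the martingale CLT in the following form (Hall and Heyde, 1980, Section 3.2). Suppose the conditional variances of a martingale difference array sum to $v+o_{\mathbb P}(1)$ for a constant $v$, and its fourth moments sum to $o(1)$. Then its row sums converge in distribution to $\mathcal N(0,v)$.

### D.1 Proof of Theorem 1

*Covariance of the noise.* Let $z_k=r_k+\sqrt{Ns_k-1}$. These variables are bounded, and $K^{-1}\sum_k\mathbb Ez_k\to0$ by Theorem 2. With $\Gamma_t(f,f')=\Pi_t[ff'-P_tf\,P_tf']$, we claim that
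$$N\,\mathbb E_k\big[\xi_{k+1}[f]\,\xi_{k+1}[f']\big]=\Gamma_{k+1}(f,f')+O\big(z_k\|f\|_\infty\|f'\|_\infty\big).\tag{15}$$

If resampling occurs at this step, then $Ns_k(1+Cr_k)\ge1/A$. So $z_k\ge c$ and (15) is trivial.

Otherwise, the left side equals $N\sum_i(W_{k+1}^i)^2F(T_kX_k^i)$, where $F=P_{k+1}(ff')-P_{k+1}f\,P_{k+1}f'$. Take $f,f'$ of norm one. Replacing $W_{k+1}^i$ by $W_k^i$ and $T_k$ by the identity costs $O(r_k)$. By Cauchy–Schwarz,
$$\sum_i|N(W_k^i)^2-W_k^i|\le\sqrt{Ns_k(Ns_k-1)}.$$
So the left side is $\mu_k[F]+O(z_k)=\pi_{k+1}[F]+O(z_k)$, which proves (15).

*Martingale decomposition.* Let
$$U_k=\sum_j|\eta_k[f_{k,j}]|^2\le Ce_k^2,\qquad Q_k=\sum_j\mathbb E_k|\xi_{k+1}[f_{k+1,j}]|^2.$$
Equations (6) and (7) give
$$\mathbb E_kU_{k+1}=U_k-|u_k|^2+Q_k+O(e_k^2r_k),$$
$$\eta_{k+1}[\hat g_{k+1}]=\eta_k[\hat g_k]-\eta_k[g_k]+\xi_{k+1}[\hat g_{k+1}]+O(e_kr_k).$$
Substituting in (4) and telescoping yields
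$$\log\frac{Z_K^N}Z=\sum_{k<K}Q_k+\sum_{k<K}(U_{k+1}-\mathbb E_kU_{k+1})+\lambda\sum_{k<K}\xi_{k+1}[\hat g_{k+1}]+O_{L^1}(\mathcal E_N),\tag{16}$$
where $\mathcal E_N=KN^{-3/2}+K^{-1}N^{-1/2}$. Note that $\mathcal E_N\ge2/N$ and $\mathcal E_N=o(K/N+(NK)^{-1/2})$.

By (15) and $\Pi_t[b_t]=p$, we have $NQ_k=p+O(z_k)$. So the first sum in (16) is $(p+o_{\mathbb P}(1))K/N$. The second has variance $O(K/N^2)$ and is therefore $o_{\mathbb P}(K/N)$.

Multiply the third sum by $\sqrt{NK}$. By (15), its conditional variances add up to
$$\int_0^1\Gamma_t(\hat g_t,\hat g_t)\,dt+o_{\mathbb P}(1)=\sigma^2+o_{\mathbb P}(1).$$
Its fourth moments add up to $O(1/K)$. The martingale CLT completes the proof. ∎

The same telescoping applies to smooth centered families $f_t,f_t'$, with $\sum_j\eta_k[P_k^jf_k]\,\eta_k[P_k^jf_k']$ in place of $U_k$ and $\sum_jP_k^jf_k$ in place of $\hat g_k$. It gives, in $L^1$,
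$$\frac NK\sum_{k<K}\eta_k[f_k]\,\eta_k[f_k']\to\int_0^1\Pi_t[f_tf_t']\,dt,\qquad\frac{\sqrt N}K\sum_{k<K}\eta_k[f_k]\to0.\tag{17}$$

### D.2 Proof of Theorem 4

Let $\varrho_N^2=1/(NK)+K/N^2$. Since $K\to\infty$ and $K\le N^{3/4}$, we have $\mathcal E_N=o(\varrho_N)$.

*The correction.* We first show that $\sum_kQ_k=p\sum_ks_k+O_{\mathbb P}(\mathcal E_N)$. By Lemma 5, we may run without resampling and stop at the first time $\tau$ at which $m_4>2$. This changes the run with vanishing probability.

Let $\mu_k^{(2)}=s_k^{-1}\sum_i(W_k^i)^2\delta_{X_k^i}$. For $k<\tau$, the measure $\mu_{k+1}^{(2)}-\pi_{k+1}$ equals $(\mu_k^{(2)}-\pi_k)P_{k+1}$ plus two terms of total mass zero. The first comes from reweighting, transport and the change of target, and is $O(r_k)$. The second is the sampling noise, whose mean squared norm is at most $Cm_4(k)/N$.

The kernels contract measures of mass zero geometrically, as in Lemma 1. Therefore
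$$\mathbb E\big[\|\mu_k^{(2)}-\pi_k\|1_{k\le\tau}\big]\le C(N^{-1/2}+\lambda).$$
Since $Q_k=s_k(\mu_k^{(2)}[b_k]+O(r_k))$ and $\pi_k[b_k]=p$, the claim follows.

*The corrected estimate.* By (16), $\log(\hat Z_K^N/Z)=\sum_kD_{k+1}+o_{\mathbb P}(\varrho_N)$, where
$$D_{k+1}=\sum_\alpha\Big(2\,\mathbb E_k\eta_{k+1}[\varphi_\alpha]\;\xi_{k+1}[\varphi_\alpha]+\xi_{k+1}[\varphi_\alpha]^2-\mathbb E_k\xi_{k+1}[\varphi_\alpha]^2\Big)+\lambda\xi_{k+1}[\hat g].$$
Here $(\varphi_\alpha)$ lists the coordinates of all the $f_{t,j}$. We suppress their time index, and all sums over $\alpha$ converge geometrically. Set
$$\Sigma_{\alpha\beta}=\Pi_t[\varphi_\alpha\varphi_\beta],\qquad\Sigma_{\alpha\beta}^+=\Pi_t[P_t\varphi_\alpha\,P_t\varphi_\beta],\qquad\Gamma=\Sigma-\Sigma^+.$$
The matrix $\Sigma^+$ is $\Sigma$ with the rows and columns of $j=0$ removed. Hence
$$2\langle\Gamma,\Sigma^+\rangle_F+\|\Gamma\|_F^2=\|\Sigma\|_F^2-\|\Sigma^+\|_F^2=q_t.\tag{18}$$

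The third and fourth conditional cumulants of $\sqrt N\xi_{k+1}$, tested against bounded functions, are $O(\sqrt N\max_iW_k^i)$. This is $O(z_k+N^{-1/2})$, because $\sum_i(W_k^i-1/N)^2=s_k-1/N$. With (15), it follows that $\mathbb E_kD_{k+1}^2$ equals
$$\frac4N\sum_{\alpha,\beta}\Gamma_{\alpha\beta}\,\eta_k[P\varphi_\alpha]\,\eta_k[P\varphi_\beta]+\frac{2\|\Gamma\|_F^2}{N^2}+\frac{\lambda^2}N\Gamma_t(\hat g,\hat g)+\frac{4\lambda}N\sum_\alpha\Gamma_t(\varphi_\alpha,\hat g)\,\eta_k[P\varphi_\alpha],$$
up to errors whose sum over $k$ is $o(\varrho_N^2)$ in $L^1$.

By (17), the last term sums to $o_{\mathbb P}(N^{-3/2})=o_{\mathbb P}(\varrho_N^2)$. By (17) and (18), the others sum to
$$\frac{2\bar qK}{N^2}+\frac{\sigma^2}{NK}+o_{\mathbb P}(\varrho_N^2).$$
Also $\sum_k\mathbb ED_{k+1}^4\le C\varrho_N^4/K$. The martingale CLT gives the first limit.

*The test estimate.* Use primes for the test population, and the joint filtration. Lemma 1 holds for any parameter sequence, so $\|e_k'\|_{L^m}\le C_mN^{-1/2}$. The proof of Lemma 2 gives (6) for $\eta'$ with remainder $O(e_k'r_k)$, and
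$$\log\mu_k'[G_k]=u_k\cdot u_k'+\lambda\eta_k'[g_k]+O(e_k'r_k^2).$$

Apply the proof of Lemma 3 to $\log W_k'^i+\chi_k(X_k'^i)$, with $\chi_k$ built from the training particles. The two populations move independently given $\mathcal F_k$, so the term involving $b$ disappears and the drift is $O(r_k^2+e_k'^2)$. Thus (12) holds for the test weights without the sum, and $\max_kNs_k'\to1$ in probability. Equations (15) and (17) then hold for the test population too.

Now telescope as in (16), with $\sum_\alpha\eta_k[\varphi_\alpha]\,\eta_k'[\varphi_\alpha]$ in place of $U_k$. There is no term $Q_k$, again by conditional independence. We obtain $\log(Z_K^{N,\mathrm{test}}/Z)=\sum_kD_{k+1}'+O_{L^1}(\mathcal E_N)$, where
$$D_{k+1}'=\sum_\alpha\Big(\mathbb E_k\eta_{k+1}[\varphi_\alpha]\;\xi_{k+1}'[\varphi_\alpha]+\mathbb E_k\eta_{k+1}'[\varphi_\alpha]\;\xi_{k+1}[\varphi_\alpha]+\xi_{k+1}[\varphi_\alpha]\,\xi_{k+1}'[\varphi_\alpha]\Big)+\lambda\xi_{k+1}'[\hat g].$$

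The only nonzero conditional covariance among these four terms is between the first and the last. It is linear in $\eta_k$ to leading order, so it sums to $o_{\mathbb P}(\varrho_N^2)$ as before. By (15), (17) and (18), the conditional variances sum to
$$\frac K{N^2}\int_0^1\big(2\langle\Gamma,\Sigma^+\rangle_F+\|\Gamma\|_F^2\big)dt+\frac{\sigma^2}{NK}+o_{\mathbb P}(\varrho_N^2)=\frac{\bar qK}{N^2}+\frac{\sigma^2}{NK}+o_{\mathbb P}(\varrho_N^2).$$
The fourth moments satisfy the same bound as before, and the martingale CLT gives the second limit. ∎
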